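# Limits of the port-Hamiltonian framework for formation tracking over cyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In port-Hamiltonian (pH) formation control, cycles allow nonzero spring forces to cancel at every agent, so that a wrong shape is tracked. Li, Sun, van der Schaft and Scherpen exclude this for linear displacement springs. This paper studies how far that exclusion extends. Consider an open, translation-invariant class of couplings with zero net force, each acting on any number of agents. We prove that either some finite fixed network balances, or the class has a linear, exponential or extremal certificate. Linear certificates suffice for pairs, but not for triples. For displacement springs in an open sector with convex fibres, under positive definite damping, global convergence on all connected graphs is equivalent to a linear certificate. For triangulated Laman graphs in the plane, the exact certificate is instead a monotone map of the circle. We construct a planar spring that succeeds on these graphs and on all connected graphs up to a prescribed size, yet has a stable wrong formation on a larger graph. Finally, no potential for a distance, bearing or angle constraint excludes wrong equilibria for all networks and gains under a fixed positive relative force error.

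## 1 INTRODUCTION

Passivity-based formation control joins neighboring agents by virtual springs and dampers and uses the stored energy as a Lyapunov function [1], [2], [3]. Dissipation brings the agents to a common velocity and to a balance of forces. On a tree, balance makes every spring force vanish. On a cyclic graph, nonzero forces may cancel, and a further argument is needed.

Li, Sun, van der Schaft and Scherpen [1] treat this issue in one pH framework for displacement, distance, bearing, angle and heterogeneous constraints. For linear displacement springs they obtain global convergence on every connected graph, using the orthogonality of the cycle and cut spaces. For distance, angle and heterogeneous constraints their conclusions are local.

Several sufficient conditions are known for nonlinear couplings. The closest is Arcak's sector condition $z^T\nabla P(z)>0$ on the spring potential $P$ [2], [3]. Monotone and cyclically monotone couplings are treated in [4], [5], and robustness margins for a given graph in [6]. Balanced edge forces serve as a design freedom in the local theory of [7]. Converse passivity theorems such as [8] quantify over dynamic environments. We know of no earlier exact condition for excluding force balance on all finite fixed networks of vector-valued nonlinear couplings.

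The objective of this paper is to give such a condition. The difficulty is to build a finite network that balances exactly, including at its outermost agents, knowing only that certain inequalities fail. The contributions are the following.

- For open, translation-invariant classes of couplings with zero net force, three explicit types of certificate are necessary and sufficient to exclude balance on every network (Theorem 1). The couplings may be heterogeneous and may involve more than two agents, as angle constraints do.
- For displacement springs in an open sector with convex fibres, and positive definite damping, we characterize global convergence on all connected graphs (Theorem 2) and on all triangulated Laman graphs in the plane (Theorem 3). An explicit spring shows that neither triangulated Laman graphs nor graphs of bounded size detect every failure (Theorem 4).
- Among two-agent equality constraints, only linear constraints on the displacement error can exclude wrong equilibria under a relative force error that is uniform over networks and gains. No distance, bearing or angle potential can do so (Theorem 5).

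Several ideas are borrowed. The sufficiency of linear and exponential certificates is Tellegen's virtual-work argument, and the duality between stresses and motions is standard for tensegrities [9]. The reduction of a translation-invariant cone to exponentials follows Choquet and Deny [10] and Margulis [11]. Lemma 3 is related to the theorem of Einsiedler, Mouat and Tuncel [12], who test polynomial modules for positive elements by evaluations and initial forms. We prove it directly. Series–parallel reduction is classical [13].

Section 2 fixes the model, and Section 3 proves the general alternative. Sections 4 and 5 treat displacement-based and rigid formations. Section 6 gives examples, and Section 7 concludes.

## 2 PRELIMINARIES

### 2.1 The pH closed loop

Agent $i$ has mass $m_i>0$, position $q_i\in\mathbb R^d$ and target $q_i^*$. With the desired velocity $v^*$, put $x_i=q_i-q_i^*-v^*t$ and $\bar p_i=m_i\dot x_i$. Let $B$ be the incidence matrix of a simple connected graph with oriented edges. The displacement errors are $z=(B^T\otimes I_d)x$.

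**Definition 1.** A *spring* is a radially unbounded $C^2$ function $P:\mathbb R^d\to\mathbb R$ whose only critical point is $0$.

Give each edge $e$ a spring $P_e$ and a gain $w_e>0$. With the mass matrix $M$ and the Hamiltonian $H=\frac12\bar p^TM^{-1}\bar p+\sum_e w_eP_e(z_e)$, the closed loop is

$$
\begin{pmatrix}\dot{\bar p}\\ \dot z\end{pmatrix}
=\begin{pmatrix}-D&-B\otimes I_d\\ B^T\otimes I_d&0\end{pmatrix}
\begin{pmatrix}\partial H/\partial\bar p\\ \partial H/\partial z\end{pmatrix},
\qquad z\in\mathcal R(B^T\otimes I_d). \tag{1}
$$

The matrix $D$ collects friction, velocity feedback and edge dampers. It is assumed positive definite throughout. Theorem 1 of [1] concerns $P_e(z)=\frac12|z|^2$ and $w_e=1$.

We call (1) *convergent* if every solution tends to $(0,0)$. A *wrong equilibrium* is a state $(0,z)$ with $z\ne0$ and

$$
\sum_e b_{ie}w_e\nabla P_e(z_e)=0\quad\text{for every agent } i. \tag{2}
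$$

**Lemma 1.** *System (1) is convergent if and only if it has no wrong equilibrium. A wrong equilibrium at which every $\nabla^2P_e(z_e)$ is positive definite is locally exponentially stable.*

*Proof:* The function $H$ is proper, and $\dot H=-\bar p^TM^{-1}DM^{-1}\bar p$. By LaSalle's principle, every solution approaches the set of equilibria. Under the Hessian condition, the same argument with the quadratic part of $H$ shows that the linearization is asymptotically stable. $\square$

The next lemma prescribes the force of a spring at finitely many points.

**Lemma 2.** *Let $P$ be a spring, let $z_1,\dots,z_L$ be distinct and nonzero, and let $f_1,\dots,f_L\in\mathbb R^d$. For small $\delta>0$ there is a function $Q$, as smooth as $P$, such that:*

- *$Q=P$ outside the balls $|z-z_l|<\delta$;*
- *$\nabla Q(z_l)=f_l$ and $\nabla^2Q(z_l)=I_d$;*
- *in the $l$th ball, $\nabla Q$ is within $O(\delta)$ of the segment $[\nabla P(z_l),f_l]$.*

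*Proof:* Take a smooth $\chi_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[3,\infty)$, with $0\le\chi_0'\le1$. In the $l$th ball put $Q=P+\chi\,(T-P)$, where

$$
\chi(z)=\chi_0\Big(\delta\log\frac{\delta}{|z-z_l|}\Big),\qquad T(z)=P(z_l)+f_l^T(z-z_l)+\tfrac12|z-z_l|^2 .
$$

Then $Q=T$ near $z_l$, and $\nabla Q=(1-\chi)\nabla P+\chi\nabla T+(T-P)\nabla\chi$. The last term is $O(\delta)$, because $T-P=O(|z-z_l|)$ and $|\nabla\chi|\le\delta/|z-z_l|$. $\square$

### 2.2 Couplings and self-stresses

To cover all constraint types, give each agent a *label* in $\mathbb R^n$. The label is the position error in Section 4, and the pair $(q_i,q_i^*)$ in Section 5.

**Definition 2.** A *coupling* of $k\ge2$ agents is a pair $(x,f)$ of labels $x_1,\dots,x_k\in\mathbb R^n$ and forces $f_1,\dots,f_k\in\mathbb R^d$ with $\sum_if_i=0$. A *class* is a nonempty set of couplings that is invariant under common translations of the labels. It may contain several values of $k$. It is *open* if it is open in the space of couplings for each $k$.

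**Definition 3.** A *self-stress* of a class consists of finitely many labelled agents and a nonempty finite family of couplings from the class. Each coupling acts on a tuple of distinct agents carrying its labels and has a positive gain. At every agent, the gain-weighted forces sum to zero.

For pairs we write $z=x_1-x_2$ and $f=f_1=-f_2$. By (2), the edges with $z_e\ne0$ at a wrong equilibrium form a self-stress.

The *work* of a field $h:\mathbb R^n\to\mathbb R^d$ on a coupling is $\sum_if_i^Th(x_i)$. Constant fields do no work. On a self-stress, the gain-weighted works of any field sum to zero.

## 3 SELF-STRESSES OVER CYCLIC NETWORKS

**Definition 4.** A *certificate* for a class $S$ is one of the following, with $A$, $a$ and $u$ nonzero.

- *Linear:* a field $h(y)=Ay$ with positive work on every coupling of $S$.
- *Exponential:* a field $h(y)=e^{u^Ty}a$ with positive work on every coupling of $S$.
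- *Extremal:* vectors $a,u$ such that $a^Tf_i>0$ whenever $(x,f)\in S$ and $u^Tx_i=\max_ju^Tx_j$.

The orthogonality argument of [1] and the sector condition of [2] both use the linear certificate $A=I_d$. The following lemma produces self-stresses.

**Lemma 3.** *Let $S_0$ be a finite set of couplings, each with distinct rational labels. Assume:*

*(a) every field $Ay$ or $e^{u^Ty}a$, with $A,a,u$ nonzero, does negative work on some coupling of $S_0$;*

*(b) for all nonzero $a,u$, some coupling of $S_0$ has an index $i$ with $a^Tf_i<0$ and $u^Tx_i>u^Tx_j$ for all $j\ne i$.*

*Then finitely many translates of these couplings form a self-stress. If the forces are rational, the gains can be taken to be integers.*

*Proof:* Rescale the labels into $\mathbb Z^n$ and place one agent at each lattice point. A *translate* will mean a lattice translate of a coupling of $S_0$. Let $\Lambda_R=\{y\in\mathbb Z^n:|y|\le R\}$.

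Suppose that there is no self-stress. By Gordan's theorem of the alternative, for each $R$ there is a field $h_R$ on $\Lambda_R$ with positive work on every translate contained in $\Lambda_R$.

*Step 1: a growth bound.* By compactness, there is $\kappa>0$ such that, for unit $a$ and $u$, condition (b) holds with

$$
a^Tf_i\le-\kappa,\qquad u^T(x_i-x_j)\ge\kappa\quad(j\ne i).
$$

Let $\Delta$ bound all $|x_i-x_j|$ in $S_0$. Fix $r\ge\Delta^2/\kappa$ so large that $\Lambda_r$ contains a translate. Norms $\|h\|$ and orthogonality of fields will refer to their restrictions to $\Lambda_r$.

Let $h$ do nonnegative work on all translates in $\Lambda_R$, where $r\le R\le\infty$. Take $y\in\Lambda_R$ with $|y|>r$ and $h(y)\ne0$. Apply (b) with $u=y/|y|$ and $a=h(y)/|h(y)|$, and translate the coupling so that $x_i$ lies at $y$. Its other points $y_j$ satisfy

$$
|y_j|^2\le|y|^2-2\kappa|y|+\Delta^2<|y|^2 .
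$$

Nonnegative work gives $\kappa|h(y)|\le\sum_{j\ne i}|f_j||h(y_j)|$. Induction on the integer $|y|^2$ now yields constants $c(y)$, independent of $h$ and $R$, with

$$
|h(y)|\le c(y)\|h\|,\qquad y\in\Lambda_R. \tag{3}
$$

*Step 2: a field on the whole lattice.* Let $C$ be the cone of fields on $\mathbb Z^n$ with nonnegative work on all translates. Let $F\subset C$ be the space of fields with zero work on all translates. Both are closed under pointwise limits and invariant under lattice shifts. By (3), restriction to $\Lambda_r$ is injective on $F$, so $F$ is finite-dimensional.

Subtract an element of $F$ from $h_R$ so that $h_R\perp F$. Its works are unchanged, so $\|h_R\|\ne0$, and we normalize $\|h_R\|=1$. By (3), a subsequence converges pointwise as $R\to\infty$. Hence the set

$$
\mathcal K_0=\{h\in C:\ h\perp F,\ \|h\|=1\}
$$

is nonempty. By (3), it is compact in the product topology.

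*Step 3: a shift-invariant ray.* Every element of $\mathcal K_0$ does positive work on some translate. By compactness, a finite sum $\ell$ of work functionals is bounded below on $\mathcal K_0$ by a positive constant. Thus $\ell$ vanishes on $F$ and is positive on $C\setminus F$, and

$$
\mathcal K=\{h\in C:\ h\perp F,\ \ell(h)=1\}
$$

is nonempty, compact and convex.

Let $T_j$ be the unit shift in coordinate $j$, and let $\Pi$ be the projection along $F$ onto $F^\perp$. The maps $\Phi_j(h)=\Pi T_jh/\ell(T_jh)$ send $\mathcal K$ continuously into itself. By the Schauder–Tychonoff theorem, $\Phi_1$ has a fixed point. So for some $\rho_1>0$ the set $\{h\in\mathcal K:T_1h-\rho_1h\in F\}$ is nonempty. It is compact and convex, and it is invariant under every $\Phi_j$ because the shifts commute. Repeating the argument gives $h\in C\setminus F$ and $\rho_1,\dots,\rho_n>0$ with

$$
T_jh-\rho_jh\in F,\qquad j=1,\dots,n.
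$$

*Step 4: the contradiction.* The commuting shifts act on the finite-dimensional space $(F+\mathbb Rh)/\{\text{constants}\}$. The joint eigenvalue $(\rho_j)$ occurs in a quotient of this space, so the space contains a joint eigenvector for it. Represent that vector by $g=th+\varphi$ with $\varphi\in F$, and choose its sign so that $t\ge0$. Then $g\in C$, $g$ is not constant, and each $b_j=T_jg-\rho_jg$ is constant.

If all $\rho_j=1$, then $g(y)=Ay+g(0)$ with $A\ne0$. Otherwise, say $\rho_1\ne1$. Add a constant to $g$ so that $b_1=0$. Commutativity gives $(1-\rho_1)b_j=0$ for all $j$. Hence $g(y)=e^{u^Ty}a$ with $u_j=\log\rho_j$ and $a\ne0$. Both cases contradict (a).

Finally, the gains form a positive solution of a finite homogeneous linear system. If its coefficients are rational, it has a positive integer solution. $\square$

**Remark 1.** On a pair, the field $au^Ty$ does the work $(a^Tf)(u^Tz)$. This has the same sign as the work of $e^{u^Ty}a$, and it is negative exactly when the pair satisfies the condition in (b). For pairs, it therefore suffices to check (a) for linear fields.

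The general alternative is as follows.

**Theorem 1.** *An open class has no self-stress if and only if it has a linear, exponential or extremal certificate. If it consists of pairs, the certificate can be taken linear.*

*Proof:* A linear or exponential certificate would do positive total work on a self-stress, which is impossible. Given an extremal certificate, consider an agent that maximizes $u^Tx_i$ among the agents belonging to some coupling. All its forces satisfy $a^Tf>0$, so they cannot balance.

Conversely, suppose that $S$ has no certificate. We first show that each candidate fails strictly.

Let a linear or exponential field $h$ do nonnegative work on $S$. Since $h$ is not a certificate, its work vanishes at some $(x,f)\in S$. The work is linear in the forces and has a local minimum there. It therefore vanishes at $(x,f')$ for all $f'$ near $f$, and these points are also minima. Differentiation in $x_1$ gives $\frac{\partial h}{\partial y}(x_1)^Tf_1'=0$ for an open set of $f_1'$. This is impossible, because the Jacobian of $h$ never vanishes. So $h$ does negative work somewhere on $S$.

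Similarly, for nonzero $a,u$, some coupling has a maximizing index $i$ with $a^Tf_i\le0$. A small perturbation makes $i$ the only maximizer and gives $a^Tf_i<0$.

These strict inequalities persist under small changes of the coupling and of $A,a,u$. By compactness of the unit spheres, there is a finite set $S_0\subset S$, with distinct rational labels in each coupling, that satisfies (b) and the linear part of (a).

It remains to treat the fields $e^{tu^Ty}a$ with $|a|=|u|=1$ and $t>0$. For small $t$ their work is

$$
t\sum_i(a^Tf_i)(u^Tx_i)+O(t^2).
$$

It is thus negative on some coupling of $S_0$ for $t<t_0$, uniformly in $a$ and $u$. For $t>t_1$, again uniformly, the negative term of the unique maximizer in (b) dominates. Finitely many further couplings cover the compact range $t_0\le t\le t_1$. Lemma 3 now gives a self-stress.

For pairs, Remark 1 shows that the absence of a linear certificate already suffices. $\square$

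Section 6 shows that neither nonlinear type of certificate can be omitted for triples.

## 4 DISPLACEMENT-BASED FORMATION

**Definition 5.** A spring $P$ *lies in* a set $S\subset(\mathbb R^d\setminus0)^2$ if $(z,\nabla P(z))\in S$ for all $z\ne0$. We call $S$ a *sector* if it is open, its fibres $\{f:(z,f)\in S\}$ are convex, and some spring lies in it.

Examples are Arcak's set $\{f^Tz>0\}$ and the tolerance band $\{|f-\nabla P(z)|<\varepsilon|\nabla P(z)|\}$ around a spring, for $0<\varepsilon\le1$.

Suppose that $P$ lies in a sector $S$ and that all $(z_l,f_l)\in S$. By openness and convexity of the fibres, the function $Q$ of Lemma 2 is then a spring lying in $S$ for small $\delta$.

### 4.1 Arbitrary connected graphs

**Theorem 2.** *For a sector $S$, the following are equivalent.*

*(i) System (1) is convergent for every connected graph, all positive gains and all springs $P_e$ lying in $S$.*

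*(ii) No spring lying in $S$, used with unit gain on every edge of a connected graph, produces an exponentially stable wrong equilibrium.*

*(iii) There is a matrix $A$ with $f^TAz>0$ for all $(z,f)\in S$.*

*For any such $A$, the matrix $-A$ is Hurwitz.*

*Proof:* Condition (iii) excludes self-stresses, so it implies (i) by Lemma 1. Clearly (i) implies (ii). Under (iii), if $P$ lies in $S$, then $P-P(0)$ is a strict Lyapunov function for $\dot z=-Az$. This proves the last claim.

Suppose that (iii) fails. As in the proof of Theorem 1, there are finitely many $(z_l,f_l)\in S$ such that each $A\ne0$ has $f_l^TAz_l<0$ for some $l$. After a small perturbation, the data are rational and the $z_l$ are distinct. Lemma 3 and Remark 1 give a self-stress with these edge states and integer gains.

Split each edge into parallel edges of unit gain, and number all resulting edges $1,\dots,m$. Replace agent $i$ by $m$ copies $(i,s)$, $s\in\mathbb Z/m\mathbb Z$, with the same label. Replace edge number $t$, between agents $i<j$, by the $m$ edges joining $(i,s)$ to $(j,s+t)$, keeping its orientation. The new graph is simple, and each copy feels the same forces as its original. Keep one connected component that contains an edge.

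Lemma 2 gives one spring $Q$ lying in $S$ with $\nabla Q(z_l)=f_l$ and $\nabla^2Q(z_l)=I_d$ for all $l$. With $Q$ on every edge, the self-stress is a wrong equilibrium. It is exponentially stable by Lemma 1, so (ii) fails. $\square$

Necessity also holds without any uncertainty in the springs, with a weak inequality.

**Proposition 1.** *Let $\mathcal P$ be a family of springs such that (1) is convergent for every connected graph, all positive gains and all $P_e\in\mathcal P$. Then some $A\ne0$ satisfies $\nabla P(z)^TAz\ge0$ for all $z$ and all $P\in\mathcal P$.*

*Proof:* Otherwise, continuity and compactness give finitely many pairs $(z_l,\nabla P_l(z_l))$, with rational $z_l\ne0$, that satisfy the linear part of (a). Lemma 3 gives a self-stress. The copying step above, applied without splitting the edges, makes its graph simple. A connected component then carries a wrong equilibrium. $\square$

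### 4.2 Triangulated Laman graphs

A *triangulated Laman graph* is built from one edge by repeatedly joining a new agent to both ends of an existing edge. These graphs are used for angle-based formations in [1]. They are exactly the edge-maximal simple graphs, on at least two vertices, without a $K_4$ minor [14, Section 7.3]. In particular, every simple graph without a $K_4$ minor has a vertex of degree at most two.

On this class the exact certificate is nonlinear.

**Theorem 3.** *Let $d=2$ and let $S$ be a sector. The following are equivalent.*

*(i) System (1) is convergent for every triangulated Laman graph, all positive gains and all springs $P_e$ lying in $S$.*

*(ii) There is a nondecreasing $g:\mathbb R\to\mathbb R$ with $g(\theta+\pi)=g(\theta)+\pi$ such that $f^TG(z)>0$ on $S$, where $G(z)$ is the unit vector with argument $g(\arg z)$.*

*Proof:* We use the parallel and series operations

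$$
(z,f),\,(z,f')\mapsto(z,f+f'),\qquad (z,f),\,(z',f)\mapsto(z+z',f).
$$

*(ii) implies (i).* The set $\Sigma=\{(z,f):z\ne0,\ f^TG(z)>0\}$ is closed under the sign change $(z,f)\mapsto(-z,-f)$, positive scaling of $f$ and the parallel operation. For fixed $f$, the admissible arguments of $z$ form an arc without antipodal points. Hence $\Sigma$ is also closed under the series operation.

Suppose that $\Sigma$ has a self-stress on a multigraph without a $K_4$ minor. Take one with the fewest edges, absorb the gains into the forces, and delete isolated agents. There are no parallel edges, since they could be merged. No agent has degree one, since $f\ne0$ on $\Sigma$. No agent has degree two, since its edges could be merged in series. This contradicts the degree property above, and Lemma 1 gives (i).

*(i) implies (ii).* First, $S$ has no self-stress on a multigraph without a $K_4$ minor. Given one, keep a component, double all labels and bisect every edge. This gives a self-stress on a simple graph without a $K_4$ minor. Use Lemma 2 to realize each edge state by a spring lying in $S$ with Hessian $I_2$. Complete the graph to a triangulated Laman graph, using a spring lying in $S$ and a small gain on the new edges. The wrong equilibrium persists by the implicit function theorem, contrary to (i).

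Let $\hat S$ be the smallest set that contains $S$ and is closed under sign change, positive scaling of $f$ and the two operations. Its interior has the same properties, so $\hat S$ is open. Each $(z,f)\in\hat S$ is realized by a two-terminal series–parallel network with edge states in $S$, balanced inner agents, terminal difference $z$ and terminal forces $\pm f$. If $f=0$, this network is a self-stress. If $z=0$, identifying its terminals gives a self-stress. Neither graph has a $K_4$ minor, so both cases are excluded.

Let $\tilde S$ consist of all $(z,f)$ with $(tz,f)\in\hat S$ for some $t>0$. Such values of $t$ form an open additive semigroup, which contains all large $t$. Hence $\tilde S$ is also closed under both operations. Its fibres in either variable are therefore open convex cones that omit $0$. In the torus of arguments $(\theta,\psi)=(\arg z,\arg f)$, these fibres are arcs of length at most $\pi$.

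Let $P$ lie in $S$, and let $\psi_0(\theta)$ be a continuous argument of $\nabla P(\cos\theta,\sin\theta)$. An asymptotically stable planar equilibrium has index one [15]. Applied to $-\nabla P$, this gives $\psi_0(\theta+2\pi)=\psi_0(\theta)+2\pi$. Let $(\alpha(\theta),\beta(\theta))$ be the lift of the fibre over $\theta$ that contains $\psi_0(\theta)$, and put

$$
O=\{(\theta,\psi)\in\mathbb R^2:\alpha(\theta)<\psi<\beta(\theta)\}.
$$

This set is open, connected and invariant under translation by $(2\pi,2\pi)$. The components of the lift of $\tilde S$ are the sets $O+(0,2\pi m)$, $m\in\mathbb Z$. This has two consequences.

- By symmetry under sign change, $O+(\pi,\pi)=O+(0,2\pi m)$ for some $m$. Applying this twice gives $m=0$. So $\beta(\theta+\pi)=\beta(\theta)+\pi$.
- Distinct lifts of a horizontal arc to the same height lie in distinct components, because $O+(2\pi,0)=O-(0,2\pi)$. So the horizontal sections of $O$ are intervals.

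Suppose that $\theta_1<\theta_2$ and $\psi:=\beta(\theta_2)<\beta(\theta_1)$. Each of the connected sets $O\cap\{\theta\le\theta_1\}$ and $O\cap\{\theta\ge\theta_2\}$ has points above and below the height $\psi$. Both therefore meet that height. Since horizontal sections are intervals, $(\theta_2,\beta(\theta_2))\in O$, which is false.

Thus $\beta$ is nondecreasing. As $\alpha\ge\beta-\pi$, the function $g=\beta-\pi/2$ satisfies (ii). $\square$

### 4.3 A failure that small graphs do not reveal

The next example changes the spring of [1] only inside eight small discs.

**Theorem 4.** *For every $N_0\ge2$ there is an even $C^\infty$ spring $Q$ on $\mathbb R^2$, equal to $\frac12|z|^2$ outside eight discs, with the following properties when it is used on every edge.*

*(i) System (1) is convergent, for all positive gains, on every triangulated Laman graph and on every connected graph with at most $N_0$ agents.*

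*(ii) With unit gains, system (1) has an exponentially stable wrong equilibrium on a subdivision of $K_4$.*

*Proof:* Let $J$ be the rotation by $\pi/2$, and let

$$
u_1=(1,0),\quad u_2=(0,1),\quad u_3=(1,1),\quad u_4=(1,-1).
$$

Choose distinct primes $n_1,\dots,n_4>N_0$ and put

$$
z_l=u_l/n_l,\qquad f_l=Ju_l\ \ (l=1,2),\qquad f_l=-Ju_l\ \ (l=3,4).
$$

Apply Lemma 2 to $\frac12|z|^2$ with the eight pairs $\pm(z_l,f_l)$. The resulting $Q$ is even. The segments $[z_l,f_l]$ avoid $0$, so $Q$ is a spring for small $\delta$.

*The wrong equilibrium.* Place four labels at the corners of the unit square. Divide each side and diagonal parallel to $u_l$ into $n_l$ equal edges. The subdivision agents are balanced because $\nabla Q$ is odd. The corners are balanced because $u_1+u_2-u_3=0$ and $u_1-u_2-u_4=0$. Lemma 1 gives (ii).

*Triangulated Laman graphs.* The function $g(\theta)=\theta+\frac15\cos4\theta$ is increasing, and the associated $G$ is continuous and odd. It satisfies $z^TG(z)>0$ for $z\ne0$ and $f_l^TG(z_l)>0$. For small $\delta$, the spring $Q$ therefore lies in the sector $\{f^TG(z)>0\}$, and Theorem 3 applies.

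*Small graphs.* An integer relation $\sum_la_lz_l=0$ forces $n_l\mid a_l$ for every $l$. We can thus fix $\rho>0$ such that

$$
\Big|\sum_la_lz_l\Big|>N_0\rho\quad\text{whenever } a\in\mathbb Z^4,\ \ 0<\sum_l|a_l|\le N_0. \tag{4}
$$

Take $\delta\le\rho$ and any configuration of at most $N_0$ agents. Mark an edge with the vector $0$ if $|z_e|<\rho$, and with $\pm f_l$ if $|z_e\mp z_l|<\delta$. By (4), these cases are disjoint, and the signed number of marks of each type on any cycle of marked edges is zero. Hence there are vectors $y_i$ whose differences equal the marks on the marked edges. Setting $y_i=0$ at one agent of each marked component gives $|y_i-y_j|\le3N_0$ for all $i,j$.

Assign to agent $i$ the test vector $x_i+\eta y_i$, where $\eta=\rho/(6N_0)$. On an edge outside the discs, the work is at least $|z_e|^2/2$. In the disc about $z_l$, it is $(z_e+\eta f_l)^T\nabla Q(z_e)$. This is within $O(\delta)$ of

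$$
(1-t)|z_l|^2+t\eta|f_l|^2
$$

for some $t\in[0,1]$. Since $\eta$ does not depend on $\delta$, the work is positive for small $\delta$. The opposite discs follow by symmetry. At an equilibrium the total work is zero, so every $z_e$ vanishes. Lemma 1 completes the proof. $\square$

## 5 RIGID FORMATIONS

We now ask whether some redesign of the potentials could give rigid constraints a guarantee that is uniform over networks. Let $d\ge2$.

**Definition 6.** A *constraint potential* is a $C^1$ function $P(q,q^*)\ge0$ of two $k$-tuples, each consisting of distinct points of $\mathbb R^d$, such that:

- $P$ is invariant under translations of $q$ and of $q^*$;
- $P(q^*,q^*)=0$;
- for each $q^*$, the zero set of $P(\cdot,q^*)$ has empty interior.

Its *constraint* is the equation $P=0$. All four types of potential in [1] have this form.

Write $\nabla P$ for the gradient in $q$, and use the labels $x_i=(q_i,q_i^*)$. The couplings with

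$$
|f-\nabla P(x)|<\varepsilon|\nabla P(x)|
$$

form an open class $S_\varepsilon$. A self-stress of $S_\varepsilon$ is a force balance in which every constraint is violated, although the target satisfies them all. We call $P$ *robust* if $S_\varepsilon$ has no self-stress for some $\varepsilon\in(0,1]$.

**Theorem 5.** *(i) If $P$ is robust, there is $a\ne0$ such that every zero of $P$ satisfies $a^T(q_i-q_j)=a^T(q_i^*-q_j^*)$ for some $i\ne j$.*

*(ii) No constraint potential for a distance, bearing or angle constraint is robust.*

*(iii) A two-agent constraint has a robust potential if and only if it reads $K(q_1-q_2)=K(q_1^*-q_2^*)$ for a constant matrix $K\ne0$.*

*Proof:* (i) Near a zero $x^0=(q^0,q^*)$ of $P$, no fixed vector $\xi$ can satisfy

$$
\xi^T\nabla P\ge\kappa|\nabla P|\quad\text{with }\kappa>0. \tag{5}
$$

Otherwise $P(\cdot,q^*)$ would be nonincreasing along every direction $-(\xi+\zeta)$ with $|\zeta|<\kappa$. For a small $t>0$ it would then vanish on the open ball $\{q^0-t(\xi+\zeta):|\zeta|<\kappa\}$.

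By Theorem 1, $S_\varepsilon$ has a certificate. Suppose first that it is a field $h$. Let $\xi(x)$ be the orthogonal projection of $(h(x_1),\dots,h(x_k))$ onto the tuples with zero sum. Positive work on $S_\varepsilon$ gives

$$
\xi(x)^T\nabla P(x)\ge\varepsilon|\xi(x)||\nabla P(x)|.
$$

If $\xi(x^0)\ne0$, continuity yields (5) with $\xi=\xi(x^0)$. So all $h(x_i)$ agree at every zero of $P$.

Suppose next that the certificate is extremal. If $u^Tx_i$ had a unique maximizer $i$ at a zero of $P$, the same index would be the maximizer nearby. Placing the certificate's force direction in slot $i$ and projecting would again give (5). So the maximum is attained twice.

In every case there is one nonzero functional $a^Tq_i+c^Tq_i^*$ that takes equal values at two agents of each zero of $P$. Taking $q=q^*$ in general position gives $c=-a$. This proves (i).

(ii) A distance constraint is satisfied by $q=-q^*$, and bearing and angle constraints are satisfied by $q=2q^*$. Choosing $q^*$ with distinct values $a^Tq_i^*$ contradicts (i).

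(iii) Put $y=q_1-q_2$ and $y^*=q_1^*-q_2^*$. For a robust $P$, Theorem 1 gives a linear certificate $h(x_i)=Kq_i+K'q_i^*$. By the proof of (i), $Ky+K'y^*=0$ at every zero of $P$. Taking $y=y^*$ gives $K'=-K$, so $K\ne0$.

Wherever $Ky=Ky^*$, the field $h$ does no work, and hence $\nabla P=0$. If $Ky^*\ne0$, the affine space $y^*+\ker K$ avoids $0$, so $P$ vanishes on it. The case $Ky^*=0$ follows by continuity. Thus the constraint is exactly $Ky=Ky^*$.

Conversely, let $\Pi_K$ be the orthogonal projector with the same kernel as $K$. For $P=\frac12|\Pi_K(y-y^*)|^2$, the field $\Pi_K(q_i-q_i^*)$ is a certificate for $S_1$. $\square$

**Remark 2.** The failure in (ii) also occurs on infinitesimally rigid frameworks. Take a connected self-stress and move its labels into general position, which openness permits. Impose the constraint, with a small gain, on every remaining tuple. The added loads are small and sum to zero. By connectedness, small changes of the original forces absorb them.

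**Remark 3.** The force errors need not respect the rotational or scaling symmetry of the constraint, and Theorem 5 does not assert that the equilibria are stable. It does not contradict local convergence for a fixed framework with exact forces.

## 6 Examples

*(1) Triples need exponential certificates.* Let $n=d=1$. Take the labels $(0,1,2)$ with the forces $(2,-3,1)$ or $(-3,4,-1)$. The field $h(y)=X^y$ does the works $(X-1)(X-2)$ and $(X-1)(3-X)$. Both are positive at $X=5/2$. So the translates of a small neighborhood of these two couplings form an open class with an exponential certificate.

The field $h(y)=y$ does the works $-1$ and $2$, so there is no linear certificate. The two couplings have forces of opposite signs at each end, so there is no extremal certificate.

*(2) Triples need extremal certificates.* For $n=d=1$, the class $\{x_1<x_2<x_3,\ f_3>0\}$ has the extremal certificate $a=u=1$. Every linear or exponential field has $h(x_1)\ne h(x_2)$. Since $f_1$ is unrestricted, no such field is a certificate.

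*(3) Beyond the classical sector.* The planar spring $P(z)=z_1^2+(z_2-z_1^3)^2$ has $z^T\nabla P<0$ at $z=(2,16)$. With $A=\operatorname{diag}(1,3)$, however,

$$
\nabla P^TAz=2z_1^2+6(z_2-z_1^3)^2 ,
$$

so it gives convergence on every connected graph. Nonsymmetric certificates are needed as well. The only linear certificates of the sector $\{f^T(I_2+J)z>0\}$ are the positive multiples of $I_2+J$.

*(4) Exact tolerances.* By Theorem 2, the tolerance band of relative width $\varepsilon$ around a spring $P$ gives convergence on all connected graphs exactly when some invertible $A$ satisfies

$$
\nabla P(z)^TAz\ge\varepsilon\,|\nabla P(z)|\,|Az|\quad\text{for all }z. \tag{6}
$$

For the spring of [1], this holds up to $\varepsilon=1$.

Now take $P(z)=z_1^4+z_2^4$. The matrices satisfying (6) form a convex cone that is invariant under conjugation by the symmetries of the square. Averaging replaces $A$ by $\frac12(\operatorname{tr}A)I_2$, and $\operatorname{tr}A>0$ by Theorem 2. So $A=I_2$ is optimal.

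With $t=z_1^2/z_2^2+z_2^2/z_1^2$, the squared cosine between $z$ and $\nabla P$ is $t^2/(t^2+t-2)$. Its minimum is $8/9$, attained at $t=4$. The exact tolerance on all connected graphs is therefore $2\sqrt2/3$. On triangulated Laman graphs the full band $\varepsilon=1$ is tolerated, by Theorem 3 with $G=\nabla P/|\nabla P|$.

## 7 Conclusions

For open classes of couplings, three types of certificate account for every case in which force balance is impossible on all finite networks. For sectors of displacement springs with positive definite damping, this gives the exact reach of the cyclic-graph result of [1]. Trees require no further condition, triangulated Laman graphs in the plane require a monotone map of the circle, and arbitrary graphs require a linear map. Distance, bearing and angle constraints admit no relative force tolerance that is uniform over networks and gains.

Two questions remain open here. Lemma 3 gives no bound on the size of its network. Also, for a single spring that satisfies the weak inequality of Proposition 1 but no strict one, the results do not decide convergence on all graphs.
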